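# MULTI-ARMED BANDITS WITH COVARIATES: A SHORT PROOF OF THE MINIMAX RATE

Claude

*Autonomous unpublished manuscript*

*Abstract:* The main theorem of Kim, Lai and Xu (2020) asserts that a rule combining local linear regression, $\epsilon$-greedy randomization and arm elimination attains the minimax regret rate, given there as $n^{4/5}$, for twice differentiable mean rewards. The theorem cannot be proved as stated, because that rule can have linear regret and the rate for $p$ covariates is $n^{(p+2)/(p+4)}$. We amend the rule, keeping its three components, and prove the corrected theorem for every $p$ and every number of arms. The model assumptions are the original ones, so the rewards need only have bounded variances, and there is no loss of a factor $n^{o(1)}$. The upper bound follows from a one-step contraction and the trace of a projection matrix. It uses no concentration inequality, covering number, eigenvalue bound or quoted regression theorem.

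*Key words and phrases:* arm elimination, contextual multi-armed bandits, exchangeability, local linear regression, minimax regret.

## 1. Introduction and Background

Robbins (1952) asked how to sample sequentially from populations with unknown means so that the total reward is large. Lai and Robbins (1985) found the smallest possible growth of the regret, and Woodroofe (1979) brought covariates into the problem.

In the nonparametric version there are $k\ge2$ arms and i.i.d. covariates $x_1,x_2,\dots\in\mathbb R^p$ with distribution $H$. An adaptive allocation rule $\phi$ chooses an arm $\phi_t$ from $x_t$ and the past, possibly at random. Given the past, $x_t=x$ and $\phi_t=j$, the reward $y_t$ has a law depending only on $(j,x)$, with mean $\mu_j(x)$ and variance $\sigma_j^2(x)$. Writing $\mu^*=\max_j\mu_j$ and $d_j=\mu^*-\mu_j$, the regret over a Borel set $B$ is

$$R_{n,\phi}(B)=\sum_{t=1}^n\mathbb E\big[d_{\phi_t}(x_t)I_{\{x_t\in B\}}\big].\tag{1.1}$$

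It is largest when $B$ is the whole support of $H$, in which case we write $R_{n,\phi}$.

Theorem 2 of Kim, Lai and Xu (2020), hereafter KLX, states that a rule $\phi_{opt}$ attains the minimax rate of (1.1). Their supplement identifies this rate as $n^{4/5}$ and the risk of $\phi_{opt}$ as $n^{4/5+o(1)}$. All references to KLX are to the technical report.

Sections 1.1 and 1.2 review the known rates and the closest earlier proofs. Section 1.3 shows that the statement of KLX is false, so that the rule has to be changed. Section 2 gives the amended rule and the corrected theorem, and Section 3 compares our proof with earlier ones. The corrected theorem is proved in Supplementary Material S1, which does not depend on the counterexamples in S2.

### 1.1 Regularity conditions and known rates

After the covariates are rescaled, the conditions of KLX are as follows.

(a) $H$ has a positive, continuously differentiable density $f$ on $[0,1]^p$.

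(b) On $[0,1]^p$, each $\mu_j$ is twice continuously differentiable and each $\sigma_j^2$ is positive and continuous.

(c) The kernel $K$ is a bounded continuous probability density on $\mathbb R^p$ with mean zero and finite moments of all orders.

Rigollet and Zeevi (2010) and Perchet and Rigollet (2013) found the minimax regret for Hölder smoothness at most one. Hu, Kallus and Mao (2022) treated higher smoothness, up to logarithmic factors, for bounded rewards and under a regularity condition on the regions where each arm is best. For smoothness two and no margin condition their exponent is $(p+2)/(p+4)$, so the exponent below is not new.

For bounded rewards, the same order can be reached by running the exponential weighting algorithm of Auer et al. (2002) on a sup-norm net of the function class. That route needs a metric entropy bound and exponentially many experts, and it does not analyze a rule based on regression.

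### 1.2 Reductions of allocation to regression

Abe and Long (1999) proposed sampling an arm with probability inversely proportional to its estimated gap. Foster and Rakhlin (2020) used this idea to reduce contextual bandits to online regression. Simchi-Levi and Xu (2022), building on Agarwal et al. (2014), reduced them to regression on i.i.d. batches, by showing inductively that the true and estimated regrets of every policy bound each other.

The closest work to ours is Qin and Zhang (2026), who make this comparison at each covariate value separately. Like Simchi-Levi and Xu, they assume a regression method with a high-probability error bound, and they argue on the event that it succeeds in every batch. Our Lemma 1 is a simplification of these arguments.

Lemma 2 adapts to kernel weights the leverage and exchangeability argument of Forster and Warmuth (2002); see also Mourtada, Vaškevičius and Zhivotovskiy (2021). Adding a ridge term to a local linear fit is an established device (Seifert and Gasser, 1996).

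### 1.3 The rule $\phi_{opt}$ and the need to amend it

KLX divide time into stages $n_{i-1}<t\le n_i$, with $n_i\sim a^i$ for an integer $a\ge2$. At time $t$, let $K_t$ be the set of surviving arms, $\hat\mu_j$ the current estimates, and $\hat\mu^*$ the largest estimate among survivors. For fixed $0<\epsilon<1$ and $\delta_t^2=(2\log t)/t$, arm $j$ is drawn with probability $\pi_{j,t}$, where

$$J_t=\{j\in K_t:\hat\mu^*(x_t)-\hat\mu_j(x_t)\le\delta_t\},\qquad
\pi_{j,t}=\begin{cases}(1-\epsilon)/|J_t|,&j\in J_t,\\ \epsilon/|K_t\setminus J_t|,&j\in K_t\setminus J_t.\end{cases}\tag{1.2}$$

When $J_t=K_t$ we take the draw to be uniform. Thus every surviving arm has probability at least

$$\kappa=\min(\epsilon,1-\epsilon)/k.$$

An arm that has been pulled $n_{j,t-1}$ times is eliminated if $\hat\mu_j(x_t)<\hat\mu^*(x_t)$ and

$$\sum_{s<t:\ \phi_s=j}\frac{(\hat\mu_j(x_s)-\tilde\mu_j(x_s))_+^2}{(y_s-\hat\mu_j(x_s))^2+(y_s-\tilde\mu_j(x_s))^2}>g(n_{j,t-1}/n_i).\tag{1.3}$$

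The $s$th term uses the estimates current at time $s$, with $\tilde\mu_j=\hat\mu_j$ for $j\in J_s$ and $\tilde\mu_j=\hat\mu^*$ otherwise. The function $g$ is the boundary of Lai (1987). We use only that $0\le g(u)\le C(1+\log u^{-1})$ on $(0,1]$.

Since $\tilde\mu_j\ge\hat\mu_j$, the sum in (1.3) vanishes and no arm is ever eliminated. One may regard the positive part as a misprint, and one may read elimination as either lasting or temporary. None of these readings rescues the theorem.

**Theorem 1.** *Let $k=2$. In each of the following cases there is a fixed model satisfying (a) and (b) for which $\liminf_n R_{n,\phi}/n>0$.*

*(i) The rule uses (1.2), and an eliminated arm stays out at least until the stage ends. The dimension, the estimates and the elimination test are arbitrary, provided that $K_t\neq\emptyset$. This includes $\phi_{opt}$ as printed.*

*(ii) The rule is $\phi_{opt}$ with the positive part removed from (1.3), and with elimination decided afresh for each subject. Here $p=1$, the estimates are those of Fan (1993) prescribed by KLX, the bandwidth $b_t\asymp t^{-1/5}$ is nonincreasing, and $K$ satisfies (c), is positive at $0$ and vanishes outside $[-1,1]$.*

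## 2. Minimax Theory for Nonparametric Contextual Bandits

Section 2.1 specifies the minimax problem and its lower bound. Section 2.2 defines the amended rule $\phi^\circ$, and Section 2.3 states that it attains this bound.

### 2.1 Lower bound for the regret

A minimax risk requires uniform bounds in (b), which KLX leave implicit. Fix $H$ satisfying (a) and $M>0$. Let $\mathcal P$ consist of the models satisfying (b) for which

$$|\mu_j|,\quad|\nabla\mu_j|,\quad\|\nabla^2\mu_j\|_{\rm op},\quad\sigma_j^2\ \le M\qquad(1\le j\le k).$$

By compactness, every model satisfying (b) belongs to such a class. The usual hypercube argument, used for bandits by Rigollet and Zeevi (2010) and written out in S1, gives a constant $c>0$ such that

$$\inf_\phi\sup_{\mathcal P}R_{n,\phi}\ge c\,n^{(p+2)/(p+4)}.\tag{2.1}$$

### 2.2 $\epsilon$-greedy randomization with a random elimination threshold

Take any kernel satisfying (c) with $K(0)>0$. Put $n_{-1}=0$ and, for $i\ge0$,

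$$n_i=a^i,\qquad b_i=n_i^{-1/(p+4)},\qquad\eta_i=b_i^2.$$

Throughout stage $i$, that is, for $n_{i-1}<t\le n_i$, the rule uses fixed estimates $\hat\mu_{j,i}$, starting from $\hat\mu_{j,0}=0$. The estimated gaps are $\hat d_{j,i}=\max_{j'}\hat\mu_{j',i}-\hat\mu_{j,i}$.

*Arm elimination.* At time $t$, draw an independent uniform variable $U_t$ on $(0,1)$ and let

$$K_t=\{j:\hat d_{j,i}(x_t)\le\eta_i/U_t\}.\tag{2.2}$$

The apparent leader always survives. Arm $j$ survives at $x$ with probability $q_{j,i}(x)$, where

$$q_{j,i}=\eta_i/\max(\eta_i,\hat d_{j,i}).\tag{2.3}$$

*Randomization.* Choose $\phi_t$ from $K_t$ by (1.2).

*Local linear regression.* At the end of stage $i$, for an arm $j$ and a point $x$, set

$$u_s=(x_s-x)/b_i,\qquad z_s=(1,u_s^T)^T,\qquad w_s=K(u_s)I_{\{\phi_s=j\}}.$$

With $\mathbf e=(1,0,\dots,0)^T$ and sums over the times $s$ in stage $i$, let

$$G=\mathbf I_{p+1}+\sum_sw_sz_sz_s^T,\qquad\hat\mu_{j,i+1}(x)=\mathbf e^TG^{-1}\sum_sw_sz_sy_s.\tag{2.4}$$

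This defines $\phi^\circ$, which requires no knowledge of $n$, $M$ or $f$. The essential change from $\phi_{opt}$ is that (2.2) replaces (1.3). The other changes concern the fit. It uses only the preceding stage, a ridge term, a kernel positive at the origin, and the bandwidth exponent $1/(p+4)$, which equals the exponent $1/5$ of KLX when $p=1$.

### 2.3 Asymptotic efficiency

**Theorem 2.** *For all $p\ge1$ and $k\ge2$, there are constants $0<c<C<\infty$ such that, for every $n\ge1$,*

$$c\,n^{(p+2)/(p+4)}\le\inf_\phi\sup_{\mathcal P}R_{n,\phi}\le\sup_{\mathcal P}\sup_BR_{n,\phi^\circ}(B)\le C\,n^{(p+2)/(p+4)}.$$

*Hence $\phi^\circ$ attains the minimax rate among all adaptive allocation rules. The constant $C$ depends only on $k,p,M,a,\epsilon,K$ and $\sup f$.*

The exponent is $4/5$ only when $p=6$. For $p\le5$ the regret of $\phi^\circ$ is of smaller order than KLX claim for $\phi_{opt}$. For $p\ge7$ no rule has risk $n^{4/5+o(1)}$.

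## 3. Comparison of Proofs and Concluding Remarks

The difficulty in the upper bound is that a good rule seldom samples an arm where it looks inferior. The regression design is therefore very uneven and depends on earlier errors. Two steps shorten the treatment of this difficulty.

First, we follow a single quantity, the largest excess of an arm's estimation error over half its gap. It obeys a linear contraction on every sample path, so we can simply take expectations. This removes the confidence levels, the favorable event and the two-sided induction of Simchi-Levi and Xu (2022) and Qin and Zhang (2026).

Second, the regression estimate then needs only a mean squared error bound, weighted by the survival probability. Such a bound follows from the trace of a projection, however uneven the design. No regularity of the decision regions is needed, in contrast to Hu, Kallus and Mao (2022). The exponential bounds and the asymptotic theory of local linear regression invoked by KLX are not needed either.

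We have not optimized the dependence on $k$. We make no claim about the parametric theorem that KLX quote as background, or about their high-dimensional extension.

# Supplementary Material

## S1 Two lemmas and proof of Theorem 2

In this section $C$ denotes constants that depend only on the quantities listed in Theorem 2.

*A contraction for the estimation error.* Define the random function

$$Z_i=\max_j\big\{|\hat\mu_{j,i}-\mu_j|-d_j/2\big\}.$$

It is nonnegative, because a best arm has $d_j=0$.

**Lemma 1.** *At every $x$ and on every sample path,*

$$d_j\le2\hat d_{j,i}+4Z_i\qquad(1\le j\le k),\tag{S1}$$

$$Z_{i+1}\le\frac{Z_i}{2a}+\eta_i+\frac a{\eta_i}\sum_{j}q_{j,i}\,(\hat\mu_{j,i+1}-\mu_j)^2.\tag{S2}$$

*Proof.* By definition, $|\hat\mu_{j,i}-\mu_j|\le Z_i+d_j/2$. Hence every estimate is at most $\mu^*+Z_i$, and the estimate of a best arm is at least $\mu^*-Z_i$. The largest estimate is thus within $Z_i$ of $\mu^*$, so that

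$$|\hat d_{j,i}-d_j|\le2Z_i+d_j/2.$$

This gives (S1). With (2.3) it also gives $\eta_i/q_{j,i}\le\eta_i+2Z_i+2d_j$. Put $e_j=|\hat\mu_{j,i+1}-\mu_j|$. By the arithmetic–geometric mean inequality,

$$e_j\le\frac{\eta_i}{4a\,q_{j,i}}+\frac{a\,q_{j,i}e_j^2}{\eta_i}\le\eta_i+\frac{Z_i}{2a}+\frac{d_j}2+\frac{a\,q_{j,i}e_j^2}{\eta_i}.$$

Subtract $d_j/2$ and maximize over $j$ to obtain (S2). ∎

*Local linear regression under an uneven design.* The next lemma controls the last term of (S2).

**Lemma 2.** *For all $i$ and $j$, $\ \mathbb E\int q_{j,i}\,(\hat\mu_{j,i+1}-\mu_j)^2\,dH\le C\eta_i^2$.*

*Proof.* Condition on the history before stage $i$, and write $b=b_i$ and $q=q_{j,i}$. Number the times in the stage $s=1,\dots,N$, so that $\frac12\le Nb^{p+4}\le1$. Evaluate (2.4) at an independent point $x_0\sim H$. Put $v=G^{-1}\mathbf e$ and

$$\ell=\mathbf e^Tv=v^TGv=|v|^2+\sum_sw_s(v^Tz_s)^2.\tag{S3}$$

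Since $G\succeq\mathbf I_{p+1}$, we have $0<\ell\le1$.

*Step 1: the error is controlled by $\ell$.* Let $\theta=(\mu_j(x_0),\,b\nabla\mu_j(x_0)^T)^T$. When $\phi_s=j$, Taylor's theorem gives $y_s=\theta^Tz_s+r_s+\xi_s$, where $|r_s|\le Mb^2|u_s|^2$ and $\xi_s=y_s-\mu_j(x_s)$. Substituting in (2.4),

$$\hat\mu_{j,i+1}(x_0)-\mu_j(x_0)=\Big\{-v^T\theta+\sum_sw_s(v^Tz_s)r_s\Big\}+\sum_sw_s(v^Tz_s)\xi_s.$$

By Cauchy–Schwarz and (S3), the square of the term in braces is at most $\ell(|\theta|^2+\sum_sw_sr_s^2)$.

The arms in a stage are chosen without using the rewards of that stage. Given the covariates and the arms, the $\xi_s$ are therefore independent and centered, and the last sum has variance at most $M\ell\sup K$. The conditional mean squared error is thus at most

$$C\ell(1+V),\qquad\text{where }V=b^4\sum_sK(u_s)|u_s|^4.$$

Given $x_0$, the $u_s$ are i.i.d. with density at most $b^p\sup f$. By (c), $V$ has conditional mean $\bar V\le CNb^{p+4}\le C$ and conditional variance at most $CNb^{p+8}\le Cb^4$. Since $\ell V\le\ell\bar V+\ell^2+(V-\bar V)^2$ and $\ell,q\le1$,

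$$\mathbb E\big[q(x_0)\{\hat\mu_{j,i+1}(x_0)-\mu_j(x_0)\}^2\big]\le C\,\mathbb E[q(x_0)\ell]+Cb^4.\tag{S4}$$

*Step 2: $\ell$ is controlled by a projection.* Realize the draw (1.2) with independent uniform variables $W_s$, so that a surviving arm $j$ is chosen exactly when $W_s\le\pi_{j,s}$. Let $I_s$ be the indicator of $\{j\in K_s,\ W_s\le\kappa\}$. Then $I_s=1$ implies $\phi_s=j$. The pairs $(x_s,I_s)$ are i.i.d., with $\mathbb P(I_s=1\mid x_s)=\kappa q(x_s)$. Extend $x_0$ to a further independent pair $(x_0,I_0)$ with this law.

Choose $\rho,\gamma\in(0,1]$ with $K\ge\gamma$ on $[-\rho,\rho]^p$. Partition $[0,1]^p$ into at most $Cb^{-p}$ cubes of side at most $\rho b$. Let $P$ be the orthogonal projection of $\mathbb R^{N+1}$ onto

$$L=\big\{(I_sh(x_s))_{0\le s\le N}:h\text{ is affine on each cube}\big\}.$$

By exchangeability, the diagonal entries of $P$ have equal means. Therefore

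$$\mathbb EP_{00}=\frac{\mathbb E\operatorname{tr}P}{N+1}=\frac{\mathbb E\dim L}{N+1}\le\frac{Cb^{-p}}{N+1}\le Cb^4.$$

Suppose that $I_0=1$. Take $h(x)=v^T(1,(x-x_0)^T/b)^T$ on the cube containing $x_0$, and $h=0$ elsewhere. The corresponding vector $F\in L$ has $F_0=\mathbf e^Tv=\ell$. It also satisfies $\gamma|F|^2\le\ell$ by (S3), because $F_0^2\le|v|^2$ and $w_s\ge\gamma$ whenever $s\ge1$ and $F_s\ne0$. By Cauchy–Schwarz,

$$\ell^2=(PF)_0^2\le P_{00}|F|^2\le P_{00}\,\ell/\gamma.$$

Hence $I_0\ell\le P_{00}/\gamma$ in all cases, and $\kappa\,\mathbb E[q(x_0)\ell]=\mathbb E[I_0\ell]\le Cb^4$. Inserting this in (S4) proves the lemma, since $b^4=\eta_i^2$. ∎

*Proof of Theorem 2: upper bound.* Let $\zeta_i=\eta_i^{-1}\mathbb E\int Z_i\,dH$, so that $\zeta_0\le M$. Since $\eta_{i+1}\ge\eta_i/a$, (S2) and Lemma 2 give

$$\zeta_{i+1}\le\zeta_i/2+C.$$

Thus $\zeta_i\le C$ for all $i$.

For $t$ in stage $i$, the covariate $x_t$ is independent of the earlier stages. Given those stages and $x_t$, arm $j$ is chosen with probability at most $q_{j,i}(x_t)$. Moreover $q_{j,i}\hat d_{j,i}\le\eta_i$ by (2.3). It follows from (S1) that

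$$\mathbb E\,d_{\phi_t}(x_t)\le2k\eta_i+4\zeta_i\eta_i\le C\,t^{-2/(p+4)}.$$

Summing over $t\le n$ gives the upper bound. ∎

*Proof of Theorem 2: lower bound.* We use the standard testing inequality

$$\mathbb P(A)+\mathbb P'(A^c)\ge\tfrac12\exp\{-\mathrm{KL}(\mathbb P,\mathbb P')\},$$

which holds for any two probability measures and any event $A$ (Tsybakov, 2009, Lemma 2.6).

Let $b=1/\lceil n^{1/(p+4)}\rceil$, and partition $[0,1]^p$ into cubes $Q$ of side $b$ with lower corners $x_Q$. Fix a nonzero $C^2$ function $\psi\ge0$ with compact support in $(0,1)^p$, whose value, gradient and Hessian are bounded by $M$. Put $\psi_Q(x)=b^2\psi((x-x_Q)/b)$. For signs $\omega_Q=\pm1$, take normal rewards with variance $M$ and means

$$\mu_1=\sum_Q\omega_Q\psi_Q,\qquad\mu_2=\dots=\mu_k=0.$$

All these models belong to $\mathcal P$. Consider two that differ only in $\omega_Q$. By the chain rule, under any allocation rule the divergence between their laws for the history before time $t\le n$ is at most

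$$n\int\frac{(2\psi_Q)^2}{2M}\,dH\le2M(\sup f)\,nb^{p+4}\le2M\sup f=:D.$$

If $x_t=x\in Q$, the rule loses $\psi_Q(x)$ by avoiding arm 1 when $\omega_Q=1$, and by choosing it when $\omega_Q=-1$. As $x_t$ is independent of the history, these two errors have probabilities summing to at least $e^{-D}/2$. The average of $R_{n,\phi}$ over all sign vectors is therefore at least

$$\frac{ne^{-D}}4\sum_Q\int\psi_Q\,dH\ge\frac{e^{-D}}4(\inf f)\Big(\int\psi\Big)nb^2.$$

Since $b\ge n^{-1/(p+4)}/2$, this proves (2.1). ∎

## S2 Counterexamples and proof of Theorem 1

*Lasting elimination: proof of (i).* Let $H$ be uniform and let the noise be standard normal. Take $\mu_1(x)=x^{(1)}-\frac12$, where $x^{(1)}$ is the first coordinate, and $\mu_2=0$. Condition on the history just before $x_t$ is observed.

If only one arm is in play, the expected loss at time $t$ is $1/8\ge\kappa/4$. If both are in play, the inferior arm is drawn with probability at least $\kappa$ unless an elimination occurs at time $t$. As $\mathbb E|\mu_1(x_t)|=1/4$, the expected loss is then at least $\kappa/4$ minus the probability of such an elimination.

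There is at most one elimination per stage, and there are $O(\log n)$ stages up to time $n$. Hence $R_{n,\phi}\ge\kappa n/4-O(\log n)$. ∎

*Temporary elimination: proof of (ii).* With sums over the earlier pulls of an arm, Fan's estimate at $x$ is $\sum w_sy_s/(\sum w_s+\lambda)$. Here $0<\lambda\le1$ is a regularizing term and

$$w_s=K\Big(\frac{x-x_s}{b_t}\Big)\{S_2-(x-x_s)S_1\},\qquad S_r=\sum_sK\Big(\frac{x-x_s}{b_t}\Big)(x-x_s)^r.$$

We have $\sum w_s=S_0S_2-S_1^2\ge0$. The estimate is zero if at most one $x_s$ lies within $b_t$ of $x$.

Let $H$ be uniform, $\mu_1\equiv2$ and $\mu_2\equiv1$. Let the noise be $\pm\tau$ with equal probabilities, where $0<\tau\le1/4$ is chosen below. We show that, with positive probability, the better arm is pulled only $O(\log n)$ times.

Define the discrepancy of a finite set $S\subset[0,1]$ as $\sup_{0\le y\le1}|\#(S\cap[0,y])-y\,\#S|$. Fix a large $T$. Call a time $t>T$ *regular* if both of the following hold:

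- the set $\{x_1,\dots,x_{t-1}\}$ has discrepancy at most $2t^{2/3}$;
- the covariates of the earlier pulls of arm 1 are pairwise more than $2b_t$ apart.

*Step 1: the estimates at a regular time.* Separation gives $\hat\mu_1\equiv0$. It also shows that arm 2 has received all but $O(t^{1/5})$ of the observations. Since $t^{2/3}=o(tb_t)$ and $K$ is continuous with compact support, the sums for arm 2 satisfy, uniformly in $x$,

$$\frac{S_r}{tb_t^{r+1}}=\int_{\{u:\ x-b_tu\in[0,1]\}}u^rK(u)\,du+o(1),\qquad r=0,1,2.$$

The domain of integration contains $[-1,0]$ or $[0,1]$, and $K(0)>0$. For large $T$, we therefore have

$$\sum w_s\ge c\,t^2b_t^4\to\infty,\qquad\sum|w_s|\le2b_t^2S_0^2\le A\sum w_s,$$

where $c>0$ and $A\ge1$ depend only on $K$. With $\tau=1/(4A)$ and $T$ large, this gives $\frac12\le\hat\mu_2\le\frac32$ on $[0,1]$.

*Step 2: the start.* Let $E$ be the event that the first $T$ pulls are all of arm 2, that all return $1+\tau$, and that their covariates have discrepancy at most $T^{2/3}$. Along such a history $\hat\mu_2\ge0=\hat\mu_1$, so arm 2 survives and is drawn with probability at least $\kappa$ each time. Thus $\mathbb P(E)>0$, and on $E$ the time $T+1$ is regular.

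*Step 3: persistence.* Condition on $E$, and consider the times before the first irregular one. For large $T$ we have $\delta_t<1/2$, so $J_t=\{2\}$. Arm 1 is drawn with probability $\epsilon$ or $0$, according to the past and regardless of $x_t$.

Each pull of arm 1 adds at least $(1/4)/(9+9)$ to its statistic. For $m\ge2$, an $m$th pull at time $t$ thus requires

$$(m-1)/72\le g((m-1)/n_i)\le C\log t.$$

So the $m$th pull occurs no earlier than $\max(T,e^{c'm})$, for some $c'>0$ independent of $T$. Its covariate is conditionally uniform. The probability that regularity is first lost through a failure of separation is therefore at most

$$C\sum_{m\ge1}m\,\max(T,e^{c'm})^{-1/5}.$$

The discrepancy of $m$ i.i.d. uniform points exceeds $y$ with probability at most $2e^{-2y^2/m}$ (Massart, 1990). Apply this to $x_{T+1},\dots,x_{t-1}$ with $y=t^{2/3}$. Since discrepancy is subadditive, the probability that the discrepancy condition ever fails is at most $\sum_{t>T}2e^{-2t^{1/3}}$.

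Both bounds tend to zero as $T\to\infty$. For a large fixed $T$, with probability at least $\mathbb P(E)/2$, the event $E$ occurs and all later times are regular. Arm 1 is then pulled at most $C\log n$ times up to time $n$. Hence $R_{n,\phi}\ge\frac12\mathbb P(E)(n-C\log n)$. ∎

## Additional References

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18**, 1269–1283.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.
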